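# Spurious Fixed Points of Alternating Projections for Random Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of alternating projections (MAP) for $Ax+B|x|=c$ can stall at fixed points that are not solutions. We count these points for Gaussian $A,B\in\mathbb R^{m\times n}$. For an independent right-hand side we find their mean number exactly. It passes from vanishing to exponentially large at $m/n=1/2$. For $c=Ax^*+B|x^*|$ with any fixed $x^*$, we prove that with high probability MAP converges to a solution from every initial point if $m\le n/2$ or $m\ge1.8n$. For some nearly square systems, superpolynomially many spurious fixed points exist with high probability.

## 1 Introduction

This paper concerns the *absolute value equation (AVE)*
$$Ax+B|x|=c,\qquad A,B\in\mathbb R^{m\times n},\quad c\in\mathbb R^m. \tag{1.1}$$
Alcantara, Chen and Tam [1] put $T:=[\,A+B\ \ \ B-A\,]$ and recast (1.1) as the search for a common point of
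$$C_1:=\{w\in\mathbb R^{2n}:Tw=\sqrt2c\},\qquad C_2:=\{(u,v):u\ge0,\ v\ge0,\ \langle u,v\rangle=0\},$$
with $x=(u-v)/\sqrt2$. They apply the *method of alternating projections (MAP)*,
$$w^{k+1}\in(P_{C_1}\circ P_{C_2})(w^k). \tag{1.2}$$
We call a fixed point of $P_{C_1}\circ P_{C_2}$ *spurious* if it is not in $C_1\cap C_2$, and write $Z$ for the number of such points.

The closest convergence guarantees are of three kinds.

- (a) *Local results.* MAP converges to a solution when started near one [1, 6].
- (b) *Square systems.* If $(A+B)^{\mathsf T}(A-B)^{-\mathsf T}$ is a $P$-matrix, then $Z=0$ [1] and MAP converges globally [2].
- (c) *Underdetermined systems.* Chen, Li and Li [5] obtain a contraction under norm conditions such as $\|A^\dagger B\|<1$. Xiao, Zhang and Zhong [13] exclude spurious points of a projected gradient method when $A+BD$ has full row rank for all diagonal $D$ with $\|D\|\le1$.

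The hypotheses in (b) and (c) must cover every right-hand side at once. Yet MAP solved all the rectangular instances in [1, Example 4.3], where $A$ and $B$ have the same distribution and no such hypothesis is imposed. We therefore ask: *how many spurious fixed points does a random AVE have, and for which shapes does it have none?*

Let $A$ and $B$ have independent standard normal entries. We consider two models.

- **(I)** $c\ne0$ is independent of $(A,B)$.
- **(P)** $c=Ax^*+B|x^*|$ for a fixed *planted* vector $x^*$.

For (I), we prove in Section 3 that for all $m<2n$,
$$\mathbb EZ=\sum_{s=0}^{\min(n,m-1)}\binom ns4^{s-n}\ \mathbb E\Big(1-\frac{\arctan\xi_s}{\pi}\Big)^{s},\qquad \xi_s\sim\mathrm{Beta}(m-s,\,2n-m). \tag{1.3}$$
This mean has a transition at $m=\frac n2+\frac14\log_2n$, and it grows like $(1.203\ldots)^n$ for square systems. Global convergence for $m\le n/2$ holds for every symmetric density of the entries.

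For (P), we prove in Section 4 that $\mathbb EZ\to0$, uniformly in $x^*$, if $m\le n/2$ or $m\ge1.8n$. The worst-case mean is exponentially large at every ratio $m/n\in(1/2,3/2]$, so the ratio $1/2$ is again exact for the mean. We also show that global convergence fails with high probability for some nearly square systems.

Mean numbers of local minima are usually computed by the Kac–Rice formula, as for spin glasses [4] and generalized linear models [8]. Waldspurger [11] studied stagnation points of alternating projections in random phase retrieval. Here the objective is nonsmooth, and we work with the exact law of one candidate point for each face of $C_2$. Our use of sign symmetry follows Wendel [12] and the average-case analysis of the simplex method [3].

Section 2 describes the candidates, Sections 3 and 4 treat the two models, and Section 5 returns to the experiments of [1]. Throughout, $\Phi$ is the standard normal distribution function, $t_+:=\max(t,0)$, and $K$ is an absolute constant that may change between lines.

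## 2 Fixed points and faces

### 2.1 Reduction to finitely many candidates

A *face* is a set $\sigma\subseteq\{1,\dots,2n\}$ containing at most one index from each pair $\{i,n+i\}$. There are $\binom ns2^s$ faces of size $s$. Let $\bar l$ denote the partner of the index $l$, let $\sigma^0$ be the union of the pairs that $\sigma$ misses, and let $D_\sigma$ be the coordinate projector onto $\sigma$. Define
$$R_\sigma:=\{w:\ w_l>0\text{ and }w_l\ge w_{\bar l}\text{ for }l\in\sigma,\quad w_l\le0\text{ for }l\in\sigma^0\}.$$
The projection formula [1, Proposition 2.2] says that $P_{C_2}(w)=\{D_\sigma w: w\in R_\sigma\}$.

**Proposition 2.1.** *Let $C_1\neq\emptyset$. All sequences generated by (1.2) converge to points of $C_1\cap C_2$ if and only if $Z=0$.*

*Proof.* Necessity is clear. Suppose $Z=0$. Meshulam [9] proved that any sequence obtained by successive projections onto members of a finite family of affine subspaces is bounded. Hence $\{w^k\}$ is bounded. For $k\ge1$, Pythagoras' theorem gives
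$$\operatorname{dist}(w^{k+1},C_2)^2\le\operatorname{dist}(w^k,C_2)^2-\|w^{k+1}-w^k\|^2,$$
so the steps tend to zero. Since $P_{C_1}\circ P_{C_2}$ has a closed graph, each accumulation point is a fixed point, and thus lies in $C_1\cap C_2$. By [1, Theorem 3.1], a sequence that comes sufficiently close to a point of $C_1\cap C_2$ converges to a point of that set. ∎

From now on $m<2n$, and any $m$ columns of $T$ are linearly independent, as is almost surely the case. If $|\sigma|<m$, then $\|w_{\sigma^c}\|$ has a unique minimizer $w^\sigma$ on $C_1$. We call such a face a *trap* if $w^\sigma\in R_\sigma$ and $w^\sigma_{\sigma^c}\ne0$.

**Lemma 2.2.** *The spurious fixed points are precisely the points $w^\sigma$ for which $\sigma$ is a trap.*

*Proof.* A point $w$ is fixed if and only if, for some face $\sigma$, we have $w\in C_1\cap R_\sigma$ and $w-D_\sigma w\perp\operatorname{Ker}T$. The orthogonality says that $w$ minimizes $\|w_{\sigma^c}\|$ on $C_1$. The point is spurious exactly when this minimum is positive, which forces $|\sigma|<m$. ∎

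### 2.2 The law of a candidate

The matrix $T/\sqrt2$ has independent standard normal entries. For a face with $|\sigma|<m$, we write
$$s:=|\sigma|,\quad j:=m-s,\quad p:=2n-m,\quad \ell:=2n-s=j+p,\quad z:=w^\sigma_\sigma,\quad d:=w^\sigma_{\sigma^c}.$$

**Lemma 2.3.** *Let $C_1=w^*+\operatorname{Ker}T$ with $w^*\in\mathbb R^{2n}$ fixed, and suppose $b:=w^*_{\sigma^c}\ne0$. Then $(z,d)$ is distributed as*
$$d=(\cos^2\alpha)\,b+(\cos\alpha\sin\alpha)\|b\|\,\omega,\qquad z=w^*_\sigma+\tau g,\qquad \tau:=\frac{\|b\|\sin\alpha}{\chi}.$$
*Here $\alpha\in(0,\pi/2)$, $\omega$, $\chi>0$ and $g$ are independent, $\cos^2\alpha\sim\mathrm{Beta}(j/2,p/2)$, $\omega$ is uniform on the unit sphere of $b^\perp\subset\mathbb R^\ell$, $\chi^2\sim\chi^2_{j+1}$, and $g\sim N(0,I_s)$.*

*Proof.* The kernel of $T$ has the law of the range of a $2n\times p$ standard Gaussian matrix. Let $G_0$ and $G_1$ be its row blocks indexed by $\sigma$ and $\sigma^c$. Then
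$$d=b-G_1G_1^\dagger b,\qquad z=w^*_\sigma-G_0G_1^\dagger b.$$
Thus $d$ is the projection of $b$ onto a uniformly random $j$-dimensional subspace, which has the stated law. Given $G_1$, the vector $z$ has the stated form with $\tau=\|G_1^\dagger b\|$.

In the polar decomposition $G_1=QS^{1/2}$, the Wishart matrix $S=G_1^{\mathsf T}G_1$ is independent of $Q$. For each fixed $y\ne0$, we have $\|y\|^2/y^{\mathsf T}S^{-1}y\sim\chi^2_{\ell-p+1}$ [10, Theorem 3.2.12]. Apply this given $Q$, with $y=Q^{\mathsf T}b$. Since $\tau^2=y^{\mathsf T}S^{-1}y$ and $\|y\|=\|b-d\|=\|b\|\sin\alpha$, the claim follows. ∎

If $b=0$, then $\sigma$ is not a trap. Otherwise, given $d$ and $\tau$, the inequalities of $R_\sigma$ that involve $z$ hold with probability
$$\prod_{l\in\sigma}\Phi\Big(\frac{w^*_l-(d_{\bar l})_+}{\tau}\Big). \tag{2.1}$$
Ties $z_l=d_{\bar l}$ have probability zero. Distinct traps therefore give distinct points, and $Z$ is almost surely the number of traps.

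## 3 Independent right-hand sides

**Theorem 3.1 (Exact mean).** *In model (I), formula (1.3) holds for $1\le m<2n$.*

*Proof.* As $C_2$ is a cone, $Z$ depends only on $\operatorname{Ker}T$ and the direction of $T^\dagger c$. The law of this pair is orthogonally invariant, and the orthogonal group acts transitively on such pairs. We may therefore replace $C_1$ by $w^*+\operatorname{Ker}T$, where $w^*\sim N(0,I_{2n})$ is independent of $T$.

Apply Lemma 2.3 given $w^*$. Now $\|d\|^2\sim\chi^2_j$ and $\|b-d\|^2\sim\chi^2_p$ are independent, and the direction of $d$ is uniform and independent of both. Given $\tau$, we have $z\sim N(0,(1+\tau^2)I_s)$. Consequently,
$$(z,d)\ \sim\ \big(g/\sqrt Y,\ \sqrt X\,g'\big),\qquad X\sim\mathrm{Beta}\big(\tfrac j2,\tfrac p2\big),\quad Y\sim\mathrm{Beta}\big(\tfrac{j+1}2,\tfrac p2\big),$$
where $g,g'$ are standard normal vectors and all four variables are independent.

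The variable $\xi:=\sqrt{XY}$ has law $\mathrm{Beta}(j,p)$. This classical identity follows by comparing moments, written with rising factorials:
$$\mathbb E\xi^{2k}=\frac{(j/2)_k((j+1)/2)_k}{(\ell/2)_k((\ell+1)/2)_k}=\frac{(j)_{2k}}{(\ell)_{2k}}.$$

Given $\xi$, the conditions defining $R_\sigma$ are independent across pairs. A pair missed by $\sigma$ satisfies them with probability $1/4$. Any other pair does so with probability
$$\mathbb P(g_1>0,\ g_1\ge\xi g_1'\mid\xi)=\frac12-\frac{\arctan\xi}{2\pi}.$$
Summing over the faces proves (1.3). ∎

**Corollary 3.2.** *Consider model (I), and put $q(t):=1-\pi^{-1}\arctan t$.*

*(a) If $m/n\to r\in(0,4/5)$, then*
$$\mathbb EZ\sim\frac{\rho}{1-\rho}\binom nm4^{m-n},\qquad \rho:=\frac r{4(1-r)}\cdot\frac{\pi(2-r)}{\pi(2-r)+r}.$$

*(b) If $m=n$, then*
$$(\mathbb EZ)^{1/n}\to\max_{0\le t\le1}\frac{1-t}4\Big(\sqrt{4q(t)+t}+\sqrt t\Big)^2\approx1.203.$$

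*Proof.* (a) Fix $j=m-s$. Then $(2-r)n\xi_s$ converges in law to a Gamma variable of shape $j$, so
$$\mathbb Eq(\xi_s)^s\to\Big(1+\frac r{\pi(2-r)}\Big)^{-j}.$$
The corresponding term of (1.3), divided by $\binom nm4^{m-n}$, tends to $\rho^j$. It is also at most $(m/(4(n-m)))^j$. Sum over $j\ge1$ by dominated convergence.

(b) Up to a factor between $1/2$ and $n$, formula (1.3) equals
$$\int_0^1\big((1-t)q(t)\big)^n\sum_{j=1}^n\binom nj\binom{n+j}j y^j\,dt,\qquad y:=\frac t{4q(t)}.$$
The sum is $L_n(1+2y)-1$, where $L_n$ is the Legendre polynomial. For $y>0$, its $n$th root is bounded by $(\sqrt{1+y}+\sqrt y)^2$ and converges to that value. This gives the limit. ∎

For $m-n/2=O(\log n)$, Stirling's formula gives
$$\binom nm4^{m-n}\sim\sqrt{\frac2{\pi n}}\;4^{m-n/2}. \tag{3.1}$$
This places the transition at $m=\frac n2+\frac14\log_2n+O(1)$. The upper bound does not need Gaussian data.

**Theorem 3.3.** *Let the $2n$ columns of $A$ and $B$ be independent with a common density symmetric about the origin. Let $c$ be independent of them and have a density. Then $\mathbb EZ\le4^{m-n/2}/\sqrt n$. In particular, if $m\le n/2$, MAP converges to a solution from every initial point with probability at least $1-n^{-1/2}$.*

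*Proof.* The proof of Theorem 3.1 shows that the data $(T,c)$ for which some $w^\sigma$ has a zero entry form a Lebesgue null set.

Negating a column of $T$ amounts to replacing a pair of columns $(A_i,B_i)$ by $\pm(B_i,A_i)$, so it preserves the law of the data. It negates the corresponding entry of $w^\sigma$ and leaves the other entries unchanged. The signs of $w^\sigma$ are therefore uniform, and $\sigma$ is a trap with probability at most $2^{-s}4^{s-n}$. Hence
$$\mathbb EZ\le\sum_{s<m}\binom ns4^{s-n}.$$
Now use $\binom ns\le2^n/\sqrt n$, Markov's inequality and Proposition 2.1. ∎

**Remark 3.4.** Gordon's theorem [7] implies the following. If a closed cone $C$ satisfies $\mathbb E\|P_Cg\|^2\le(1-\varepsilon)m$ for standard normal $g$, then with probability tending to one it meets the kernel of a Gaussian matrix with $m$ rows only at $0$. For $C=C_2\times\mathbb R_+$, the expectation is $(\frac34+\frac1{2\pi})n+\frac12$. Thus in model (I) the equation is typically unsolvable once $m\ge0.91n$. This is one reason to study model (P).

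## 4 Equations with a planted solution

In model (P) we have $C_1=w^*+\operatorname{Ker}T$ with $w^*\in C_2$. By swapping coordinates within pairs, we may assume that $w^*=(a,0)$ with $a\ge0$. Relative to a face $\sigma$, call the $i$th pair *right* if $i\in\sigma$, *wrong* if $n+i\in\sigma$, and *empty* otherwise. The argument of Theorem 3.3 no longer applies, because $c$ depends on the first $n$ columns of $T$.

### 4.1 Underdetermined systems

The scale $\tau$ in Lemma 2.3 depends on the face. The next lemma lets us maximize over the scale separately for each face. For $\theta\ge0$, put
$$F_\sigma(\theta):=\prod_{l\in\sigma}\Phi(\theta w^*_l)\prod_{l\in\sigma^0}\Phi\big(-\tfrac35\theta w^*_l\big).$$

**Lemma 4.1.** *If $s\le0.52n$, then $\sum_{|\sigma|=s}\sup_{\theta\ge0}F_\sigma(\theta)\le11\binom ns4^{s-n}$.*

*Proof.* The case $s=0$ is clear. Write $F_\sigma'=U_\sigma-V_\sigma$, where $U_\sigma\ge0$ and $V_\sigma\ge0$ arise from differentiating the first and second product. Let $U$ and $V$ be their sums over faces of size $s$. Set
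$$x_i:=\Phi(\theta a_i)+\tfrac12\ge1,\qquad y_i:=\tfrac12\Phi\big(-\tfrac35\theta a_i\big)\le\tfrac14.$$
Then
$$S_s:=\sum_{|\sigma|=s}F_\sigma=\sum_{|J|=s}\prod_{i\in J}x_i\prod_{i\notin J}y_i.$$
Let $S^{(i)}_s$ be the same expression with the index $i$ deleted. We have $U=\sum_ix_i'S^{(i)}_{s-1}$ and $V=\sum_i|y_i'|S^{(i)}_s$, and also $|y_i'|\ge\frac3{10}x_i'$.

Adding an index to $J$ multiplies its term by at least $4$. Double counting thus gives $sS_s^{(i)}\ge4(n-s)S^{(i)}_{s-1}$, whence
$$V\ge\frac65\cdot\frac{n-s}s\,U\ge1.1\,U.$$
Since $S_s'=U-V$ and $S_s\ge0$, it follows that $\int_0^\infty U\le10S_s(0)$. Finally, $\sup F_\sigma\le F_\sigma(0)+\int_0^\infty U_\sigma$ and $S_s(0)=\binom ns4^{s-n}$. ∎

**Theorem 4.2 (Global convergence for $m\le n/2$).** *In model (P), for every $x^*$ and all $m\le0.52n$,*
$$\mathbb EZ\le K\binom nm4^{m-n}.$$
*In particular, if $m\le n/2$, MAP converges to a solution from every initial point with probability at least $1-K4^{m-n/2}/\sqrt n$.*

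*Proof.* Fix a face with $b\ne0$. Since $b\ge0$, a trap requires $z>0$ and $\omega_{\sigma^0}\le0$. These events are independent given $\alpha$ and $\chi$.

Write a standard normal vector in $\mathbb R^\ell$ as $g'=\gamma b/\|b\|+R\omega$, where $R\ge0$ and $\gamma\sim N(0,1)$ is independent of $\omega$. If $\gamma\le-t$ and $\omega_{\sigma^0}\le0$, then $g'_l\le-tw^*_l/\|b\|$ for all $l\in\sigma^0$. Therefore
$$\mathbb P(\omega_{\sigma^0}\le0)\le\frac1{\Phi(-t)}\prod_{l\in\sigma^0}\Phi\Big(-\frac{tw_l^*}{\|b\|}\Big)\qquad\text{for all }t\ge0. \tag{4.1}$$

Suppose first that $\sin^2\alpha\ge1/2$, and take $t=3\chi/(5\sin\alpha)$. The conditional probability of a trap is then at most $F_\sigma(1/\tau)/\Phi(-t)$. Moreover,
$$1/\Phi(-t)\le Ke^{0.6t^2}\le Ke^{4\chi^2/9},\qquad \mathbb Ee^{4\chi^2/9}=3^{j+1}.$$
By Lemma 4.1, this case contributes at most $K3^j\binom ns4^{s-n}$ to the mean number of traps of size $s$.

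The case $\sin^2\alpha<1/2$ has probability at most
$$\mathbb Ee^{(\chi_j^2-\chi_p^2)/4}=2^{j/2}(3/2)^{-p/2},$$
where the two chi-square variables are independent. Here we use (4.1) with $t=0$, and note that $z_l>0$ has probability $1/2$ for each wrong pair. The contribution is at most
$$2\binom ns4^{s-n}(3/2)^s\,2^{j/2}(3/2)^{-p/2}\le2\cdot3^j\binom ns4^{s-n},$$
because $p\ge2s$. Adding the two cases gives
$$\mathbb EZ\le K\binom nm4^{m-n}\sum_{j\ge1}\Big(\frac{3m}{4(n-m)}\Big)^j,$$
and the ratio in this series is at most $13/16$. The last claim follows from Proposition 2.1. ∎

### 4.2 Overdetermined systems

For $m>n$, the inequalities $w_l\ge w_{\bar l}$ become essential. Define
$$M(x):=e^{x^2/2}\Phi(-x)=\int_0^\infty e^{-xy}\,\Phi'(y)\,dy.$$
This function is convex and decreasing.

**Lemma 4.3.** *For $\eta\ge0$, let $\lambda:=\sqrt{1+\eta^2}$ and $\beta:=(\lambda^2+2\lambda)^{-1/2}$. Put*
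$$\Gamma(\eta):=\tfrac54\beta\,\sup_{t\ge0}\Big[\Phi(t)+M(\beta t)+\tfrac58\beta\,\Phi(-t)\Big].$$
*Then $\max(1,4\eta)\,\Gamma(\eta)^5\le0.99$, and $\Gamma(\eta)=O(1/\eta)$ as $\eta\to\infty$.*

*Proof.* We have $0<\beta\le1/\sqrt3$. The bracket is convex in $\beta$ and is at most $3/2$ at $\beta=0$. We claim it is at most $5/4$ at $\beta=1/\sqrt3$. It suffices to show
$$M(t/\sqrt3)-0.639\,\Phi(-t)\le\tfrac14\qquad(t\ge0).$$
At $t=0,\,1.3,\,2$, the first term is at most $0.5,\,0.301,\,0.242$, respectively. This settles $t\ge2$.

Bound the convex function $\Phi(-t)$ from below by its tangent at $1$ on $[0,1.3]$, and by its tangent at $1.5$ on $[1.3,2]$. At the three endpoints these tangents are at least $0.4,\,0.086,\,0$. The resulting convex upper bounds are below $1/4$ at the endpoints, which proves the claim.

The bracket is thus at most $\frac32-\frac{\sqrt3}4\beta$. Since $\beta(\frac32-\frac{\sqrt3}4\beta)^5$ increases on $[0,1/\sqrt3]$, we obtain
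$$\Gamma^5\le(5/4)^{10}\,3^{-1/2}\beta^4\le5.38\,\beta^4\le0.6.$$
Tangents at $\lambda=5/4$ give $\eta\le(5\lambda-4)/3$ and $(\lambda^2+2\lambda)^2\ge7.3(5\lambda-4)$ for $\lambda\ge1$. Hence $\eta\beta^4\le1/21.9$, so $4\eta\Gamma^5\le0.99$. The last assertion follows from $\Gamma\le2\beta$. ∎

**Theorem 4.4 (Global convergence for $m\ge1.8n$).** *There is an absolute constant $\delta>0$ such that, in model (P), $\mathbb EZ\le Ke^{-\delta n}$ for every $x^*$ and all $m\ge1.8n$. Hence MAP converges to a solution from every initial point with probability at least $1-Ke^{-\delta n}$.*

*Proof.* If $m\ge2n$, then $C_1=\{w^*\}$ almost surely. Assume therefore that $1\le p\le n/5$ and that $n$ is large. Fix a face with $b\ne0$, and put $h:=w^\sigma-w^*=(\tau g,\,d-b)$.

*Step 1: truncation.* If $\sigma$ is a trap, then $\|d\|=\operatorname{dist}(w^\sigma,C_2)\le\|h\|$, and so $\|b\|^2=\|d\|^2+\|b-d\|^2\le2\|h\|^2$. Lemma 2.3 also gives
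$$\mathbb E\|h\|^2\le\Big(1+\frac s{j-1}\Big)\|b\|^2\le3\|b\|^2.$$
Let $\mathcal E_\sigma$ be the event that $\sigma$ is a trap and $\|h\|\le2^n\|b\|$. There are $3^n$ faces, so Markov's inequality yields
$$\mathbb EZ\le3(3/4)^n+\sum_\sigma\mathbb P(\mathcal E_\sigma). \tag{4.2}$$

*Step 2: a density.* The vector $d$ lies on a sphere, so we thicken it. Let $y:=\nu d$, where $\nu$ is independent and uniform on $[1-\frac1{2n},1]$. Put $\tilde w:=(z,y)$ and $\tilde h:=\tilde w-w^*$. On $\mathcal E_\sigma$,
$$\tilde w\in R_\sigma,\qquad\langle y,y-b\rangle\le0,\qquad\|h\|^2\le\|\tilde h\|^2\le(1+n^{-2})\|h\|^2. \tag{4.3}$$

Let $\Sigma_k$ be the area of the unit sphere in $\mathbb R^k$. By Lemma 2.3, the direction of $d$, which determines $d$, has density
$$\frac{\Sigma_j\Sigma_p}{\Sigma_\ell\Sigma_{\ell-1}}\Big(\frac{\|d\|}{\|b-d\|}\Big)^{j-1}$$
on the hemisphere facing $b$. Given $d$, the length $\|y\|$ has density $2n/\|d\|$ on its range, and $z$ has the multivariate Student density
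$$\frac{\Sigma_{j+1}}{\Sigma_{m+1}}\,\|b-d\|^{j+1}\|h\|^{-m-1}.$$
The density of $\tilde w$ is the product of these three densities and the polar factor $\|y\|^{1-\ell}$. From $\Sigma_k\Sigma_{k+1}=2(2\pi)^k/(k-1)!$ we get
$$\frac{\Sigma_j\Sigma_{j+1}\Sigma_p}{\Sigma_{\ell-1}\Sigma_\ell\Sigma_{m+1}}=\frac{2(m-1)}{\Sigma_{m-1}\Sigma_{p+1}}\binom{\ell-2}{p-1}.$$
Using (4.3), $\|b-d\|\le\|h\|$ and $\|d\|^{j-2}\le4\|y\|^{j-2}$, we find that on $\mathcal E_\sigma$ the density of $\tilde w$ is at most
$$Kn^2\binom\ell p\cdot\frac{\|\tilde h\|^{-(m-1)}}{\Sigma_{m-1}}\cdot\frac{\|y\|^{-(p+1)}}{\Sigma_{p+1}}. \tag{4.4}$$

*Step 3: Gaussian mixtures.* We apply the identity
$$\frac{x^{-k}}{\Sigma_k}=(2\pi)^{-k/2}\int_0^\infty\theta^{k-1}e^{-\theta^2x^2/2}\,d\theta$$
to both fractions in (4.4).

For the first, restricting to $1\le\theta\|\tilde h\|\le m$ loses at most a factor $2$. We have $\|b\|/2\le\|\tilde h\|\le2^{n+1}\|b\|$, and $a_i\le\|b\|\le\sqrt n\,a_i$ for some $i$. These values of $\theta$ therefore lie in
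$$\Theta:=\bigcup_{i:\,a_i>0}\big[\,2^{-n-1}n^{-1/2}/a_i,\ 2m/a_i\,\big].$$
This set does not depend on $\sigma$, and $\int_\Theta d\theta/\theta\le Kn^2$.

For the second fraction, write the integration variable as $\theta\eta$. Take $\lambda$ and $\beta$ from Lemma 4.3, and multiply the integrand by $e^{-\lambda\theta^2\langle y,y-b\rangle}$, which is at least $1$ by (4.3). After the substitution $w=\theta\tilde w$, we obtain
$$\mathbb P(\mathcal E_\sigma)\le Kn^2\binom\ell p\int_\Theta\int_0^\infty\eta^p\,I_\sigma\,d\eta\,\frac{d\theta}\theta,$$
where
$$I_\sigma:=(2\pi)^{-n}\int_{R_\sigma}\exp\Big(-\tfrac12\|w-\theta w^*\|^2-\tfrac12\eta^2\|w_{\sigma^c}\|^2-\lambda\langle w_{\sigma^c},w_{\sigma^c}-\theta b\rangle\Big)dw.$$

*Step 4: summation over faces.* The integral $I_\sigma$ factors over pairs. Put $\mu:=(1+\lambda)\beta=\sqrt{1+\beta^2}$. Completing the square gives
$$(x-t)^2+\eta^2x^2+2\lambda x(x-t)=(x/\beta-\mu t)^2-\beta^2t^2.$$
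So a coordinate $l\notin\sigma$ with $\theta w^*_l=t$ carries $\beta e^{\beta^2t^2/2}$ times the density of $N(\beta\mu t,\beta^2)$. With $t=\theta a_i$, the factor of the $i$th pair is bounded as follows.

- A right pair gives at most $\beta\Phi(t)$, using only $u_i>0$.
- A wrong pair gives at most $\beta M(\beta t)$, using only $v_i\ge u_i$.
- An empty pair gives $\frac12\beta^2e^{-t^2/2}M(\mu t)\le\frac12\beta^2\Phi(-t)$.

The binomial theorem gives $\binom\ell p\le4^p(5/4)^\ell$, and $\ell$ is $n$ plus the number of empty pairs. Hence
$$\sum_\sigma\binom\ell p\eta^pI_\sigma\le(4\eta)^p\,\Gamma(\eta)^n\le\big(\max(1,4\eta)\,\Gamma(\eta)^5\big)^{n/5}.$$
By Lemma 4.3, the integral of the right side over $\eta$ is at most $K\,0.99^{n/5}$. The sum in (4.2) is therefore at most $Kn^4\,0.99^{n/5}$. Proposition 2.1 completes the proof. ∎

### 4.3 The intermediate range

We use the function $f(x):=-\log\Phi(-x)$. It satisfies $0<f''<1$ and $f'(0)<1$, so
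$$f(x)\le\log2+x+x^2/2\qquad(x\ge0). \tag{4.5}$$
Let $H$ denote the binary entropy, with natural logarithms.

**Theorem 4.5.** *In model (P), the following hold for large $n$.*

*(a) If $n/4\le m\le n$, then $\sup_{x^*}\mathbb EZ\ge K^{-1}\binom nm4^{m-n}$.*

*(b) If $m=\lfloor rn\rfloor$ with $r\in(1/2,3/2]$ fixed, then $\sup_{x^*}\mathbb EZ\ge e^{\delta_rn}$ for some $\delta_r>0$.*

*Proof.* Suppose first that $m\le n$, and take $a=e_1$. For $1\le s<m$, there are $\binom{n-1}{s-1}2^{s-1}$ faces whose first pair is wrong. For each, the event $d_{\sigma^0}\le0$ has probability $4^{s-n}$ and is independent of $X:=\|d\|/\tau=\chi\cot\alpha$.

By (4.5), the probability (2.1) is at least $2^{-s}\exp(-\sqrt sX-X^2)$. Also $\mathbb EX^2=j(j+1)/(p-2)\le4j^2/n$. Jensen's inequality gives
$$\mathbb EZ\ge\tfrac12\binom{n-1}{s-1}4^{s-n}e^{-6(m-s)}.$$
The choice $s=m-1$ proves (a). It also proves (b) for $r<1$, since $H(r)>(1-r)\log4$ on $(1/2,1)$. For $r=1$, take $s=\lfloor(1-\varepsilon)n\rfloor$ with $H(\varepsilon)>(6+\log4)\varepsilon$.

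Now let $\varepsilon:=r-1\in(0,1/2]$ and $a=(1,\dots,1)$. Put
$$t:=\frac3{2\varepsilon}\ge3,\qquad\kappa:=\frac{\varepsilon}{(1-\varepsilon)t^2}=\frac1{t^2(2t/3-1)}\le\frac19.$$
Consider faces with $\lfloor\kappa n\rfloor$ wrong pairs and no empty pair. In probability, $\cos^2\alpha\to\varepsilon$, $\chi^2/n\to\varepsilon$ and $1/\tau\to t$. Condition on values of $\alpha$ and $\chi$ with these limits. Then $d_l/\tau$ tends in law to $\varepsilon(tb_l+\gamma)$, with $\gamma\sim N(0,1)$, and has bounded fourth moments. Applying Jensen's inequality to (2.1), we obtain
$$\liminf\frac{\log\mathbb EZ}n\ge H(\kappa)-\kappa\,\mathbb Ef\big((\tfrac32+\varepsilon\gamma)_+\big)-\mathbb Ef(\varepsilon\gamma_+-t). \tag{4.6}$$

We bound the three terms. First, $H(\kappa)\ge9H(1/9)\kappa>3.13\kappa$.

Second, $2.70<f(\frac32)<2.71$ and $f'(\frac32)<1.94$. The quadratic $f(\frac32)+f'(\frac32)(x-\frac32)+\frac12(x-\frac32)^2$ dominates both $f(x)$ and $\log2$, and hence $f(x_+)$. The first expectation in (4.6) is thus below $2.84$.

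Third, for $\lambda\ge2$ and all real $x$,
$$f(x)\le(\log2)\,e^{\lambda^2/2+\lambda x}.$$
For $x\ge0$ this follows from (4.5). For $x\le0$ it follows from $f(x)\le2(\log2)\Phi(x)\le(\log2)e^{-x^2/2}$. With $\lambda=0.8t$, the last expectation in (4.6) is at most
$$(\log2)\big(\tfrac12+e^{0.72}\big)e^{-0.48t^2}\le0.22\kappa.$$
This inequality holds at $t=3$, and $e^{-0.48t^2}/\kappa$ decreases for $t\ge3$.

The right side of (4.6) is therefore at least $0.07\kappa$. ∎

By Theorem 4.2, Theorem 4.5(a) and (3.1), the worst-case mean in model (P) has the same transition point $\frac n2+\frac14\log_2n$ as in model (I). A large mean alone does not show that traps are typical. For nearly square systems we can prove that they are.

**Theorem 4.6 (Failure of global convergence).** *In model (P), let $x^*\in\{-1,1\}^n$ and $m=n+j$. Suppose the integer $k\ge1$ satisfies $k\log n=o(j)$ and $kj^3=o(n^2)$. Then, with probability tending to one,*
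$$Z\ge(1-o(1))\binom nk2^{-k}.$$
*For example, if $m=n+\lfloor\sqrt n\rfloor$, then $Z\ge\exp(n^{0.49})$ with probability tending to one.*

*Proof.* Rescale so that $a=(1,\dots,1)$. For a set $S$ of $k$ pairs, take the face whose pairs are wrong on $S$ and right elsewhere. Call $S$ *good* if $z_l>|d_{\bar l}|$ on the right pairs and $|z_l|>|d_{\bar l}|$ on the wrong pairs. Call $S$ *positive* if $z_l>0$ on the wrong pairs. A good positive set gives a trap.

We first show that a given $S$ is good with probability $1-o(1)$. By Lemma 2.3, in probability,
$$\cos^2\alpha\sim j/n,\qquad\tau^2\sim k/j=o(1/\log n),\qquad\|d\|^2\sim kj/n=o(1).$$
This settles the right pairs. Since $\mathbb E\omega_i^2\le1/(n-1)$ and $k\le j$, we also have $\sum_{i\in S}|d_i|=O(kj/n)$ in probability. Given $d$ and $\tau$, some wrong pair fails with probability at most
$$\sum_{i\in S}|d_i|/\tau=O\big(\sqrt{kj^3}/n\big)=o(1).$$

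Now negate the last $n$ columns of $T$ independently at random. This preserves the law of $T$, the vector $c$ and the goodness of every $S$. It also randomizes the signs of $z$ on the wrong pairs. Hence $S$ is positive with probability $2^{-k}$, independently of being good. Two sets $S,S'$ are both positive with probability at most $2^{-|S\cup S'|}$.

Let $Y$ count the positive sets, so that $\mathbb EY=\binom nk2^{-k}$. For independent uniform $k$-sets $S,S'$,
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\mathbb E\,2^{|S\cap S'|}\le(1+k/n)^k\to1,$$
because $k^4\le kj^3=o(n^2)$. Thus $Y/\mathbb EY\to1$ in probability. The mean number of positive sets that are not good is $o(\mathbb EY)$, and Markov's inequality gives the bound. For the example, take $k=\lceil n^{0.49}\rceil$. ∎

## 5 Relation to the reported simulations

The experiment in [1, Example 4.3] uses model (P) with an independent Gaussian $x^*$, $n=500$ and the initial point $0$. It reports no failures at $m/n=0.25,\,0.5,\,0.75,\,1.5,\,2,\,3$. At the last two ratios, $C_1$ is a single point. At the first two, Theorem 4.2 shows that success has probability tending to one for all initial points simultaneously.

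Our results do not explain the successes at $0.75$ and $1.5$. By Theorem 4.5, no bound on $\mathbb EZ$ that is uniform in $x^*$ can do so. We have also not located the ratios at which the probability of $Z=0$ drops, and these may differ from the thresholds for the mean. For the worst-case mean, the lower threshold is exactly $1/2$ and the upper one lies between $1.5$ and $1.8$.
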